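# Storage Allocation with Relocations in Bounded Degree Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Paths in a tree, each with a demand, must receive disjoint contiguous portions of a resource on every edge. In bandwidth allocation a path may change its portion at every vertex, so the capacity needed is the maximum load. In storage allocation it may never do so. We ask what capacity is needed when each path may be relocated at most $k$ times. For every fixed $k\ge1$ and fixed degree bound $\Delta\ge3$, we show that the worst-case ratio of capacity to load for $n$ paths is $(c_k+o(1))\,\alpha_{\lfloor k/2\rfloor+2}(n)$. Here $\alpha_2=\log^*$, $\alpha_3=\log^{**},\dots$ is the inverse Ackermann hierarchy, and $c_k$ is $1$ for odd $k$ and $3/2$ for even $k$. Our bounds are uniform in $k$, and they show that the ratio becomes bounded at $2\alpha(n)\pm O(1)$ relocations. When demands are sufficiently small, $2\alpha(n)+1$ relocations give ratio $1+\varepsilon$ in every tree. With this budget we also obtain a randomized $(2+\varepsilon)$-approximation algorithm for maximum weight storage allocation in bounded degree trees.

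**Keywords** Bandwidth allocation · Bounded degree trees · Inverse Ackermann function · Relocation · Storage allocation

## 1 Introduction

### 1.1 The Problems

An instance consists of a tree $T$ and a set $J$ of $n$ requests. Request $j$ has a path $P_j$, viewed as a nonempty set of edges, and a rational demand $d_j>0$. The *load* of an edge is the total demand of the requests that use it, and $\mathrm{LOAD}(J)$ is the largest load. An instance is *$\delta$-narrow* if no demand exceeds $\delta$.

A *layout of height $H$* gives each request $j$, on each edge of $P_j$, a half-open subinterval of $[0,H)$ of length $d_j$. Intervals on the same edge must be disjoint. A request is *relocated* at an inner vertex of its path if its intervals on the two incident edges differ. A *$k$-layout* relocates each request at most $k$ times, and $\mathrm{OPT}_k(J)$ is the least height of a $k$-layout. A relocation models a spectrum conversion in an optical network, or the copying of an object in memory.

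Suppose that requests also have weights. We write $\mathrm{SAP}_k$ for the problem of finding a heaviest subset that has a $k$-layout of height 1. Its two extremes are the problems studied by Bar-Yehuda, Beder, Cohen and Rawitz [2]: $k=0$ is the *storage allocation problem* (SAP), and $k=\infty$ is the *bandwidth allocation problem* (BAP).

They approximate BAP within $2+\varepsilon$ in bounded degree trees, but obtain this ratio for SAP only in the line. The step that needs a line is their reduction for narrow instances, which turns a set of load 1 into a 0-layout of height $1+\beta$. This suggests two questions. How many relocations per request does such a reduction need in a tree? What height can be guaranteed with fewer?

We answer both by estimating
$$\rho_k(n,\Delta)=\sup\ \mathrm{OPT}_k(J)/\mathrm{LOAD}(J),$$
where $J$ ranges over instances with at most $n$ requests in trees of maximum degree at most $\Delta$.

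### 1.2 Related Work

In the line, computing $\mathrm{OPT}_0$ is the dynamic storage allocation problem. Gergov [8] proved that $\mathrm{OPT}_0\le3\,\mathrm{LOAD}$. Buchsbaum et al. [6] showed that the factor tends to 1 as the demands become small relative to the load. Their result underlies the reduction of [2]. Mömke and Wiese [12] later obtained a ratio below 2 for SAP in the line.

In trees, a 0-layout for equal demands is a path coloring, and the factor $3/2$ suffices [14, 17]. For unequal demands, Bermond and Moataz [5] studied stars and binary trees. Pemmaraju et al. [13] gave an $O(\log n)$-approximation for the related problem of interval coloring in chordal graphs. Silva et al. [15] allocate memory on tree-shaped control flow with unrestricted defragmentation, and leave open how to defragment less often. We know of no earlier analysis of the height needed in trees under a budget of $k$ relocations per request.

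Moving objects has been studied online, with costs that depend on the sizes of the moved objects [4, 9]. Bender et al. [3] relax contiguity instead, also online. The lower bounds for online allocation [3, 11] go back to Robson. They exploit the fact that small surviving objects of negligible volume can block much space. Our lower bound borrows this idea. Since our allocator knows the whole instance, the branching of the tree has to take the place of the adversary.

Inverse Ackermann trade-offs are known for covering paths by few precomputed pieces [1, 7, 18]. There too, two additional pieces gain one level of the hierarchy. Our recursion has the same general shape, although it bounds a different quantity.

### 1.3 Our Results

Let $k\ge1$, $\Delta\ge3$, $n\ge3$ and $a=\alpha_{\lfloor k/2\rfloor+2}(n)$. Let $c_k=1$ for odd $k$ and $c_k=3/2$ for even $k$. We prove that
$$c_k\,a-O(\log a)\ \le\ \rho_k(n,\Delta)\ \le\ c_k\,a+O(\log\Delta),$$
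with absolute constants (Theorems 2 and 3). For fixed $\Delta$ the first cases are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\rho_k\sim$ | $\log^*n$ | $\frac32\log^{**}n$ | $\log^{**}n$ | $\frac32\log^{***}n$ | $\log^{***}n$ |

The layouts are computed in polynomial time. For odd $k$ the upper bound is $a+O(1)$ in trees of any degree.

It follows that $2\alpha(n)-9$ relocations do not guarantee any constant ratio, even for narrow instances in binary trees. In contrast, with $2\alpha(n)+1$ relocations the reduction of [2] extends to all trees (Theorem 4). This gives a randomized $(2+\varepsilon)$-approximation for $\mathrm{SAP}_k$ in bounded degree trees whenever $k\ge2\alpha(n)+1$. All our results concern paths. We do not treat the subtree requests that are also considered in [2].

## 2 Preliminaries

This section fixes notation and collects the packing tools that we need. Logarithms are binary, and all constants in $O(\cdot)$ are absolute.

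### 2.1 Definitions and Notation

We root $T$ arbitrarily. Two edges are *comparable* if some path from the root contains both. A path is *descending* if its edges are pairwise comparable, in which case it has a top edge and a bottom edge. The *peak* of a request is its vertex nearest to the root. It divides the request into one or two descending *arms*.

An instance is *descending* if all its paths are. Its *breadth* is then the largest number of requests that share an edge and have pairwise incomparable bottom edges. An edge set is *planted* at $f$ if it is a union of descending paths with top edge $f$.

We often cut requests into pieces, each keeping the demand of its request. We then lay out several sets of pieces separately and stack the layouts. The heights add up, and each cut costs at most one relocation.

### 2.2 The Ackermann Hierarchy

Let $A_1(x)=2^x$, $A_{i+1}(0)=1$ and $A_{i+1}(x+1)=A_i(A_{i+1}(x))$. Define
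$$\alpha_i(n)=\min\{x: A_i(x)\ge n\},\qquad \alpha(n)=\min\{i:A_i(3)\ge n\}.$$
The value $A_i(x)$ is increasing in $x$ and nondecreasing in $i$. Moreover, $A_i(1)=2$, $A_i(2)=4$, and
$$A_i(x+1)\ge2^{A_i(x)}\quad\text{for } i\ge2. \tag{1}$$
In particular, $\alpha_i(2^N)\le\alpha_i(N)+1$ for $i\ge2$.

### 2.3 Pages

A *page of height $b$* is a set of requests together with a 0-layout of height $b$. It *uses* the edges used by its members.

**Lemma 1** *Suppose that $J$ is partitioned into pages of height $b$, and that each edge is used by at most $N$ pages.*

*(a) If the edge set of every page is planted, then $J$ has a 0-layout of height $Nb$.*

*(b) If the edge set of every page is a path, then $J$ has a 0-layout of height $3Nb/2$.*

*Proof* It suffices to color the pages so that pages sharing an edge get different colors. For (a), color greedily in order of the depth of the edges at which the pages are planted. If the current page is planted at $f$, then every earlier page that meets it uses $f$. Hence $N$ colors suffice. Part (b) is the theorem that paths in a tree, at most $N$ per edge, can be colored with $\lfloor3N/2\rfloor$ colors in polynomial time [14, 17]. ∎

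**Observation 1** *Suppose that $\mathrm{LOAD}(J)\le1$ and that at most $N$ requests use any edge. The requests of demand at most $1/N$ have a 0-layout of height $3/2$. For $\sigma\le1/2$, those of demand greater than $\sigma$ have a 0-layout of height $O(\log(1/\sigma))$.*

*Proof* Use Lemma 1(b) with one request per page. For the second claim, treat each demand range $(2^{-i-1},2^{-i}]$ separately, in height 3. ∎

**Theorem 1** ([6]) *In the line, an instance with load $L$ and maximum demand $D$ has a 0-layout of height $L+O(D^{1/7}L^{6/7})$, which can be found in polynomial time.*

We need a version that respects the load of each individual edge. Statements of this kind are the basis of the boxing technique of [6]; see also [10]. The following one can be derived directly from Theorem 1.

**Lemma 2** *Let $0<\varepsilon\le1/4$ and $p=\varepsilon^8$. Consider requests in a line with demands at most $\varepsilon p$ and edge loads $L(e)\le2$. They can be partitioned into pages of height $(1+\varepsilon)p$ whose edge sets are paths, so that each edge $e$ is used by at most $(L(e)+O(\varepsilon))/p$ pages.*

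*Proof* Let $q=\varepsilon^7$. On each edge $e$ add $\lfloor(2-L(e))/q\rfloor$ one-edge dummy requests of demand $q$. Theorem 1 gives a 0-layout of height $2+O(\varepsilon)$. Divide this height into $(2+O(\varepsilon))/p$ strips of height $p$. Assign each real request to the strip that contains the lower end of its interval. The requests assigned to one strip fit in height $(1+\varepsilon)p$.

Each dummy covers at least $(1-2\varepsilon)q/p$ whole strips. So the dummies on $e$ cover at least $(2-L(e)-5\varepsilon)/p$ strips, and no real request on $e$ is assigned to any of these. Thus the real requests on $e$ are assigned to at most $(L(e)+O(\varepsilon))/p$ strips. As pages, take the connected components of the intersection graph of the requests assigned to each strip. ∎

## 3 Upper Bounds

We first show that descending requests need no relocations when their demands are small in terms of the breadth. We then show that one cut per request makes the breadth small, leaving a remainder of small load that can be handled recursively. Finally we pass to arbitrary paths.

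### 3.1 Instances of Small Breadth

The next lemma is a local form of heavy path decomposition [16].

**Lemma 3** *Given a descending instance of breadth at most $W\ge1$, the edges of $T$ can be partitioned into descending paths, called spines, so that each request meets at most $2+2\log W$ spines.*

*Proof* Let $B(e)$ consist of $e$ and the edges below $e$ that lie on requests through $e$. This set is planted at $e$ and has at most $W$ lowest edges. Partition the edges of $T$ into blocks as follows. Start with $B(e)$ for each edge $e$ at the root. Then repeatedly add $B(f)$ for an uncovered edge $f$ whose parent edge is covered. If a request leaves its first block through an edge $f$, its remainder lies in $B(f)$. So each request meets at most two blocks.

Inside a block, continue each spine into the child edge whose subtree contains the most lowest edges of the block. Whenever a descending path changes spines within a block, this number at least halves. Hence it meets at most $1+\log W$ spines per block. ∎

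**Lemma 4** *Let $K\ge2$. A descending instance with load at most 1, breadth at most $2^K$ and demands at most $K^{-19}$ has a 0-layout of height $1+O(1/K)$.*

*Proof* Put $W=2^K$, $\varepsilon=K^{-2}$ and $p=\varepsilon^8$. All demands are at most $\varepsilon p/2$. Take the spines of Lemma 3. Let $J_Q$ be the set of requests whose top edge lies in spine $Q$, and let $L_Q(e)$ be its load on $e$.

The top edges of all requests through an edge $e$ lie on the one that starts highest. So $e$ is used by $O(K)$ of the sets $J_Q$. We will partition each $J_Q$ into planted pages of height $(1+\varepsilon)p$ such that
$$\text{each edge } e \text{ is used by at most } (L_Q(e)+O(\varepsilon))/p \text{ pages of } J_Q. \tag{2}$$
Lemma 1(a) then gives height $(1+\varepsilon)(1+O(K\varepsilon))=1+O(1/K)$.

*Bundles.* If a request of $J_Q$ leaves $Q$, its *exit* is its first edge outside $Q$. Distinct exits are incomparable. For each exit, order its requests by top edge, highest first. Let $S(j)$ be the total demand of the prefix ending with $j$. The *class* of $j$ is the least $i\ge0$ with $S(j)\le(1+\varepsilon)^i\varepsilon/W$. Each exit has $O(\varepsilon^{-2})$ classes.

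Reorder each class by the depth-first order of the bottom edges. Cut it greedily into consecutive *full bundles*, of total demand in $[p,(1+\varepsilon)p]$, and a remainder of demand less than $p$. Cut the remainder into at most $2/\varepsilon+1$ *small bundles*, each of demand at most $\varepsilon p$. A request contained in $Q$ forms a small bundle by itself.

Stack the members of each bundle. The *trace* of a bundle is the subpath of $Q$ that it uses, regarded as a request whose demand is the total demand of the bundle.

*The load of the traces.* Fix $e\in Q$. For a given exit, the requests through $e$ form a prefix of the first order. Suppose that this prefix has demand $S>0$ and ends in class $i$. Only bundles of classes at most $i$ use $e$. Their total demand is at most
$$(1+\varepsilon)^i\varepsilon/W\le(1+\varepsilon)S+\varepsilon/W.$$
By the breadth bound, at most $W$ exits have a request through $e$. So the traces put load at most $(1+\varepsilon)L_Q(e)+\varepsilon\le L_Q(e)+2\varepsilon\le2$ on $e$.

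*Pages.* Make each full bundle a page. Apply Lemma 2 to the traces of the small bundles, and replace each trace by its bundle. This yields valid pages, because two bundles that share an edge outside $Q$ have the same exit, and so their traces overlap. All pages are planted. For $e\in Q$, (2) follows from Lemma 2 and the bound on the load of the traces.

An edge $e\notin Q$ is used by the requests of at most one exit. In each class, the requests through $e$ are consecutive in depth-first order. Hence all but two of the full bundles of that class that use $e$ put load at least $p$ on it. Counting the small bundles too, at most $L_Q(e)/p+O(\varepsilon^{-3})$ pages use $e$. This proves (2). ∎

### 3.2 Recursive Algorithm for Descending Instances

We call the operation in the following lemma *trimming at $\theta$*.

**Lemma 5** *Let $0<\theta\le1$. Each request of a descending instance of load at most 1 can be cut into an upper head and a lower tail, either possibly empty, so that the tails have load at most $\theta$ and the heads have breadth at most $1/\theta$.*

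*Proof* For $e\in P_j$, let $\mu(j,e)$ be the total demand of the requests that contain both $e$ and the top edge of $j$. This does not increase as $e$ moves down $P_j$. Let the tail of $j$ consist of the edges with $\mu(j,e)\le\theta$.

Among the requests whose tails contain $e$, let $j$ have the lowest top edge. All of these requests are counted in $\mu(j,e)\le\theta$. This bounds the load of the tails.

Now suppose that the heads of $j_1,\dots,j_W$ share an edge $e$ and have pairwise incomparable bottom edges $f_1,\dots,f_W$. The requests counted in $\mu(j_i,f_i)>\theta$ all use $e$. No descending request contains two of the $f_i$. Hence $W\theta\le1$. ∎

Algorithm Descend receives a descending instance of load at most 1 and a budget $\kappa\ge0$. It divides the demands into tiers and spends about one unit of height on each.

> **Algorithm 1: Descend$(J,\kappa)$**
>
> 1. Let $N$ be the largest number of requests on an edge. Put $a=\alpha_{\kappa+2}(N)$ and $u_i=A_{\kappa+2}(i)$.
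> 2. For $i=1,\dots,a-1$, let $J_i=\{j: u_{i+1}^{-200}<d_j\le u_i^{-200}\}$ and $K=200u_i$.
>    - If $\kappa=0$, lay out $J_i$ by Lemma 4.
>    - Otherwise trim $J_i$ at $\theta=u_i^{-2}$ and lay out the heads by Lemma 4. Divide the demands of the tails by $\theta$, call Descend on them with budget $\kappa-1$, and scale the result by $\theta$.
> 3. Lay out the remaining requests by Observation 1.
> 4. Return the stack of all these layouts.

**Lemma 6** *There is an absolute constant $C_0$ such that Algorithm Descend returns a $\kappa$-layout of height at most $\alpha_{\kappa+2}(N)+C_0$.*

*Proof* We use induction on $\kappa$. Each level of the recursion cuts a request at most once, so the budget is respected. The requests in Step 3 have demands above $2^{-200}$ or at most $1/N$, so they need height $O(1)$.

Since $u_i\ge2$, the demands in $J_i$ are at most $u_i^{-200}\le K^{-19}$. Also, at most $u_{i+1}^{200}$ requests of $J_i$ use any edge. If $\kappa=0$, this number equals $2^K$ and bounds the breadth. If $\kappa\ge1$, the heads have breadth at most $u_i^2\le2^K$. In both cases Lemma 4 applies and gives height $1+O(1/u_i)$.

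For $\kappa\ge1$ we have $u_{i+1}=A_{\kappa+1}(u_i)$. By induction and (1), the tails of $J_i$ need height at most
$$u_i^{-2}\bigl(\alpha_{\kappa+1}(u_{i+1}^{200})+C_0\bigr)\le u_i^{-2}\bigl(u_i+O(1)+C_0\bigr).$$
As $u_i\ge2^i$, the total height is at most $a+C_1+C_0/3$, where $C_1$ is absolute and independent of $C_0$. Take $C_0=3C_1/2$. ∎

### 3.3 Arbitrary Paths

An odd budget $2\kappa+1$ pays for a cut at the peak and for $\kappa$ relocations in each arm. For even budgets we must be able to keep the two heads of a request together.

**Lemma 7** *Let $M\ge\max\{\Delta,2\}$, and consider an instance with load at most 1 and demands at most $M^{-99}$. Each request can be cut into at most one core and at most two descending tails, so that the tails have load $O(M^{-2})$ and the cores have a 0-layout of height $3/2+O(1/M)$.*

*Proof* Trim the arms at $M^{-2}$, and apply Lemma 3 to the heads. Each head meets $O(M)$ spines. Below any edge $e$, the heads through $e$ are covered by at most $M^2$ of them. Therefore
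$$\text{the bottom edges of the heads through } e \text{ lie in } O(M^3) \text{ spines.} \tag{3}$$

Initially, the core of a request is the union of its nonempty heads. Its *type* is the set of one or two spines that contain the bottom edges of these heads. All cores of one type lie on a common path. For one spine, this path joins the root to the lower end of the spine. For two spines, it joins their lower ends.

All cores of a two-spine type have the same two edges at their peak. At least one of these sibling edges is the top edge of a spine. Fix such an edge for the type. Call the heads that start with it *minor*, and the opposite heads *major*.

Only $O(M^8)$ types have a minor head through a given edge $e$. Indeed, the top edge of such a head starts a spine and lies on the highest-starting head through $e$, which leaves $O(M)$ choices. There are at most $M$ choices for the other edge at the peak. By (3), there are then $O(M^3)$ choices for each of the two spines.

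Sort the cores of each two-spine type by the length of the major head, longest first. *Break* the cores in the shortest prefix of total demand at least $M^{-10}$, or all of them if there is no such prefix. Breaking a core merges its minor head into the tail of the same arm. The major head remains as a core, with its one-spine type. At most $2M^{-10}$ demand is broken per type, so the tails still have load $O(M^{-2})$.

We now count the types that have a core through $e$.

- By (3), there are $O(M^3)$ one-spine types.
- There are $O(M^8)$ types with a minor head through $e$.
- If an unbroken core has its major head through $e$, then so did all the broken cores of its type. These have total demand at least $M^{-10}$. So there are at most $M^{10}$ such types.

Apply Lemma 2 to each type separately, with $\varepsilon=M^{-11}$. The edge sets of the pages are paths, and each edge is used by at most $(1+O(M^{10}\varepsilon))/p$ pages. Lemma 1(b) completes the proof. ∎

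**Theorem 2** *Let $k\ge1$, $\Delta\ge3$ and $a=\alpha_{\lfloor k/2\rfloor+2}(n)$. If $k$ is odd, every instance has a $k$-layout of height $(a+O(1))\,\mathrm{LOAD}(J)$. If $k$ is even, every instance in a tree of maximum degree at most $\Delta$ has a $k$-layout of height $(\frac32a+O(\log\Delta))\,\mathrm{LOAD}(J)$. Both can be found in time polynomial in $k$ and the input size.*

*Proof* Scale the load to 1. For $k=2\kappa+1$, cut the requests at their peaks and apply Lemma 6 to the arms.

For $k=2\kappa$, put $u_i=A_{\kappa+2}(i)$ and $M_i=\Delta u_i$. For $1\le i<a$, apply Lemma 7 with $M=M_i$ to the requests with demands in $(M_{i+1}^{-200},M_i^{-200}]$. The cores need height $3/2+O(1/M_i)$. By Lemma 6 and (1), the tails have a $(\kappa-1)$-layout of height
$$O(M_i^{-2})\bigl(\alpha_{\kappa+1}(M_{i+1}^{200})+C_0\bigr)=O\bigl(M_i^{-2}(u_i+\log\Delta)\bigr)=O(1/M_i).$$
The error terms sum to $O(1)$. The remaining requests need height $O(\log\Delta)$ by Observation 1. Each request is relocated at most $2+2(\kappa-1)=k$ times.

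For the running time, note that $u_i<n$ for $i<a$. So Lemma 2 is only used with polynomially bounded $1/\varepsilon$. The number $u_a$ is needed only for comparisons with demands, and its computation can be stopped once it is large enough to decide them. Each level of the recursion handles at most $2n$ pieces. ∎

## 4 Lower Bounds

Throughout this section $T$ is a sufficiently deep complete binary tree. Our instances have $r$ tiers of very different demands, and the tiers take turns in starting requests. Branching halves the load of the old requests at every level, so the total load stays close to 1. We show that old requests that have not moved nevertheless keep the larger requests out of the space used by their tier. An induction then forces one more relocation for each level of the hierarchy.

### 4.1 Requests That Stay in Place

Fix integers $r\ge8$, $g\ge1$ and $t\ge0$, and integral powers of two $1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_r$. Put $R_i=2^{4r}/\sigma_{i-1}$ for $1\le i\le r$, and let $R\ge R_r$ be a power of two.

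A *slot* $(s,i)$ consists of a *round* $0\le s<R$ and a *tier* $1\le i\le r$. For tier $i$, the rounds are divided into consecutive *windows* of $R_i$ rounds. The depth of a slot and the depth at which its window ends are
$$\tau(s,i)=t+(sr+i-1)g,\qquad \tau^*(s,i)=t+(\lfloor s/R_i\rfloor+1)R_i\,rg.$$

A *pin* of slot $(s,i)$ is a descending path from depth $\tau(s,i)$ to depth $\tau^*(s,i)$, together with a subinterval of $[0,H)$. Its *size* is the length of this interval, and $|X|$ denotes the total size of a set $X$ of pins. We consider finite families of pins with two properties.

- **(P1)** Every pin of tier $i$ has size at least $\sigma_i$.
- **(P2)** The pins of slot $(s,i)$ that end at any one vertex have total size at most $2^{1+\tau(s,i)-\tau^*(s,i)}$.

Let $z$ be a uniformly random leaf. Let $v(s,i)$ be its ancestor at depth $\tau(s,i)$, and let $e(s,i)$ be the edge from $v(s,i)$ towards $z$.

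**Lemma 8** *Assume (P1), (P2) and $H\le2r$. For every $z$ and every slot, let $X(s,i)$ be a set of pins of that slot that start at $v(s,i)$. Suppose that their intervals are disjoint from each other, and from the interval of every pin that starts above $v(s,i)$ and contains $e(s,i)$. Then*
$$\frac1R\sum_{s,i}\mathbb E\,|X(s,i)|\le H+1 .$$

*Proof* Put $\eta=2^{-r}$, and divide $[0,H)$ into $\eta R_i/2$ equal intervals, called *$i$-cells*. For a slot $(s,i)$ and a vertex $v$, consider the pins of tier $i$ that contain $v$ and belong to earlier rounds of the window of $s$. Let $V_{s,i}(v)$ be the union of the $i$-cells met by their intervals.

A pin of slot $(s,i)$ that starts at $v$ is *fresh* if its interval is not contained in $V_{s,i}(v)$. Let $f(s,i)$ be the total size of the fresh pins of that slot that start at $v(s,i)$.

*Fresh pins are rare.* Fix a window of tier $i$, ending at depth $\tau^*$, and let $y$ be the ancestor of $z$ at that depth. Let $\varphi_s(y)$ be the total size of the fresh pins of slot $(s,i)$ that end at $y$. Counting pins by their two endpoints and using (P2),
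$$\mathbb E f(s,i)=2^{\tau^*-\tau(s,i)}\,\mathbb E\varphi_s(y)\le2\Pr[\varphi_s(y)>0].$$
Fix $y$. If two pins end at $y$, the earlier one contains the starting vertex of the later one. So a fresh pin that ends at $y$ meets an $i$-cell that is met by no earlier pin of this tier and window ending at $y$. Thus $\varphi_s(y)>0$ for at most $\eta R_i/2$ rounds of the window. Summing over the windows gives
$$\frac1R\sum_s\mathbb E f(s,i)\le\eta. \tag{4}$$

*The tiers occupy different space.* Fix $z$ and $s$. Put $U_i=\bigcup_{i'\ge i}V_{s,i'}(v(s,i))$ and $U_{r+1}=\emptyset$. A pin of an earlier round that contains $v(s,i+1)$ starts above $v(s,i)$ and contains $e(s,i)$. This has two consequences.

First, $U_{i+1}\subseteq U_i$. Second, every cell making up $U_{i+1}$ contains a point outside the intervals of $X(s,i)$. So these intervals meet $U_{i+1}$ only within one cell length of their endpoints.

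The cells in question have length at most $2H/(\eta R_{i+1})\le4r2^{-3r}\sigma_i$. By (P2) we have $|X(s,i)|\le2$, so by (P1) the set $X(s,i)$ has at most $2/\sigma_i$ pins. The overlap with $U_{i+1}$ therefore has measure at most $16r2^{-3r}\le\eta$.

The intervals of the pins of $X(s,i)$ that are not fresh lie in $U_i$. Writing $\lambda$ for Lebesgue measure, we get
$$\lambda(U_i)\ge\lambda(U_{i+1})+|X(s,i)|-f(s,i)-\eta .$$
Sum over $i$, use $\lambda(U_1)\le H$, and average over $s$ and $z$. By (4) the total error is at most $2r\eta\le1$. ∎

### 4.2 Forcing Relocations

The *cohort* $C(t,\ell)$ has one request of demand $2^{1-\ell}$ for each descending path with $\ell$ edges that starts at depth $t$. For $0\le x\le\ell$, its requests that contain a given vertex of depth $t+x$ have total demand $2^{1-x}$.

A *word* is a sequence $\omega=(\ell_0,\dots,\ell_{|\omega|-1})$ of positive integers. Let $\|\omega\|$ be the maximum of its length and its entries. The instance $I(\omega,t,g)$ is the union of the cohorts $C(t+qg,\ell_q)$ for $0\le q<|\omega|$.

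A *random request* of a union of cohorts is obtained by choosing a cohort uniformly and then one of its requests uniformly. A relocation of a descending request is *$x$-late* if it occurs at distance at least $x$ from the starting vertex.

We define words $\omega(\kappa,x)$ for $x\ge2$, and $\Omega(\kappa,r)$ for $r\ge8$, by recursion on $\kappa$. Start with the one-letter word $\omega(0,x)=(x+1)$. Given the words $\omega(\kappa,\cdot)$, put $\sigma_0=1$, and for $i=1,\dots,r$ put
$$R_i=2^{4r}/\sigma_{i-1},\qquad x_i=2r^2R_i,\qquad \omega_i=\omega(\kappa,x_i),\qquad \sigma_i=2^{-\|\omega_i\|}.$$
Let $R=\max\{R_r,|\omega_1|,\dots,|\omega_r|\}$. The word $\Omega(\kappa,r)$ has length $rR$ and interleaves repetitions of the $\omega_i$. Precisely, its entry number $sr+i-1$ is entry number $s\bmod|\omega_i|$ of $\omega_i$. The corresponding cohort belongs to slot $(s,i)$. Finally, put
$$\omega(\kappa+1,x)=\Omega(\kappa,2^{3x}).$$

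By induction, the length of $\omega(\kappa,x)$ is a power of two and its entries exceed $x$. Hence the $\sigma_i$ decrease, and the parameters are as required in Sect. 4.1. The requests of tier $i$ have more than $x_i$ edges and demand at least $2\sigma_i$. This gives (P1) in all applications below.

**Lemma 9** *Let $\kappa,t\ge0$, $x\ge2$ and $1\le g\le x$. In any layout of $I(\omega(\kappa,x),t,g)$ of height $x$, a random request has fewer than $\kappa$ relocations that are $x$-late with probability at most $1/x$.*

*Proof* The case $\kappa=0$ is trivial. Assume the lemma for $\kappa$. Tier $i$ of $I(\Omega(\kappa,r),t,g)$ is a disjoint union of instances $I(\omega_i,t',rg)$, and $x_i\ge r^2\ge4r$. So the hypothesis implies:

> (∗) If $g\le r$, then in any layout of $I(\Omega(\kappa,r),t,g)$ of height $4r$, a random request of tier $i$ has fewer than $\kappa$ relocations that are $x_i$-late with probability at most $1/r$.

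Now let $r=2^{3x}$, and fix a layout of $I(\Omega(\kappa,r),t,g)$ of height $x$. Let $q_i$ be the probability that a random request of tier $i$ has at most $\kappa$ relocations that are $x$-late. We must show that the average of the $q_i$ is at most $1/x$.

Call a request of tier $i$ *steady* if it has no relocation at a distance in $[x,x_i)$ from its start. A request counted in $q_i$ is steady unless it has fewer than $\kappa$ relocations that are $x_i$-late. By (∗), a random request of tier $i$ is steady with probability at least $q_i-1/r$.

We use Lemma 8 with $t+x$ in place of $t$. Each steady request of slot $(s,i)$ gives a pin, namely its part between depths $\tau(s,i)$ and $\tau^*(s,i)$. Since $x+R_irg\le x_i$, the request keeps one interval on this part and on the edge just above it. Property (P2) holds because the cohort has total demand $2^{1-x+\tau(s,i)-\tau^*(s,i)}$ at each vertex of depth $\tau^*(s,i)$.

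Let $X(s,i)$ consist of all pins of the slot that start at $v(s,i)$. The disjointness conditions hold because all the intervals involved are occupied by distinct requests on the edge entering $v(s,i)$. Moreover, $\mathbb E|X(s,i)|$ is $2^{1-x}$ times the fraction of steady requests in the cohort. Lemma 8 gives $2^{1-x}\sum_i(q_i-1/r)\le x+1$. Hence
$$\frac1r\sum_iq_i\le\frac{1+2^{x-1}(x+1)}{2^{3x}}\le\frac1x .\qquad∎$$

In particular, (∗) holds for all $\kappa\ge0$ and $r\ge8$.

### 4.3 The Hard Instances

Fix $\kappa$ and $r$. In each cohort of $I(\Omega(\kappa,r),t,r)$, pair the requests that start at the same vertex and whose sequences of left and right steps differ only in the first step. Join each pair into a single request with two arms and the same demand. Call the resulting instance $I^*(t)$. Within one cohort, the requests with a given peak have total demand 1.

For $k=2\kappa+1$, let $J=I^*(0)$. For $k=2\kappa$, let $J$ consist of $I^*(0)$ and a copy of $I^*(1)$ with all demands halved.

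**Lemma 10** *$\mathrm{LOAD}(J)\le1+2^{2-r}$ and $\mathrm{OPT}_k(J)\ge c_kr-4$.*

*Proof* The requests of one slot put loads at most $1,1,\frac12,\frac14,\dots$ on successive levels of edges. Successive slots start $r$ levels apart. This gives the bound on the load.

Consider a $k$-layout of height $H$. We may assume that $H\le2r$. Call a request of tier $i$ *typical* if each of its arms has at least $\kappa$ relocations that are $x_i$-late. By (∗), a random request of tier $i$ of $I^*(0)$ is typical with probability at least $1-2/r$. The same holds in the halved copy of $I^*(1)$, as we see by doubling its layout.

*Odd $k$.* A typical request has at most one relocation besides its $2\kappa$ late ones. We use Lemma 8 with $t=0$ and $g=r$. The pins of slot $(s,i)$ are its arms that have no relocation at distances $1,\dots,x_i-1$ from the peak, truncated at depth $\tau^*(s,i)$. They satisfy (P2).

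Consider a typical request with peak $v(s,i)$. If its arm through $e(s,i)$ gives a pin, put this pin in $X(s,i)$. Otherwise the spare relocation lies inside that arm. Then the other arm gives a pin and there is no relocation at the peak, and we put that pin in $X(s,i)$.

In both cases the interval of the chosen pin is the interval of the request on $e(s,i)$. So the disjointness conditions hold, and Lemma 8 gives $r(1-2/r)\le H+1$.

*Even $k$.* A typical request has no spare relocation, so it keeps one interval on all edges within distance $x_i$ of its peak. We use Lemma 8 with $t=1$ and $g=r$. The pins of slot $(s,i)$ are the parts between depths $\tau(s,i)$ and $\tau^*(s,i)$ of the arms of its typical requests. Each of the two cohorts of the slot contributes at most half of the bound in (P2).

For each typical request of the slot that contains $v=v(s,i)$, put in $X(s,i)$ one of its pins that starts at $v$. Each of these requests uses two of the three edges at $v$. So does every pin that starts above $v$ and contains $e(s,i)$. Any two such paths share an edge at $v$, and so the disjointness conditions hold.

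In this slot, the requests of $I^*(0)$ that contain $v$ are those whose peak is the parent of $v$, and they have total demand 1. Those of the halved copy have peak $v$ and total demand $1/2$. Lemma 8 gives $\frac32r(1-2/r)\le H+1$. ∎

**Theorem 3** *Let $k\ge1$, $n\ge3$ and $a=\alpha_{\lfloor k/2\rfloor+2}(n)$. Then $\rho_k(n,3)\ge c_ka-O(\log a)$.*

*Proof* Let $\kappa=\lfloor k/2\rfloor$ and $r=a-\lceil\log a\rceil-6$. If $r<8$, then $2\le a=O(1)$ and there is nothing to prove. Otherwise, Lemma 11 in the Appendix shows that $J$ has at most
$$A_{\kappa+2}(r+\lceil\log r\rceil+5)\le A_{\kappa+2}(a-1)<n$$
requests. By Lemma 10, $\mathrm{OPT}_k(J)/\mathrm{LOAD}(J)\ge c_kr-5$. ∎

## 5 Storage Allocation

We return to the reduction from SAP to BAP, and determine up to an additive constant how many relocations it needs in trees.

**Theorem 4** *(a) For every $\beta\in(0,1)$ there is $\delta>0$ such that, in any tree, every $\delta$-narrow instance with at most $n$ requests and load at most 1 has a $(2\alpha(n)+1)$-layout of height $1+\beta$. For fixed $\beta$ it can be found in polynomial time.*

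*(b) For all $\delta,H>0$ and all sufficiently large $n$, some $\delta$-narrow instance in a binary tree, with at most $n$ requests and load 1, has no $(2\alpha(n)-9)$-layout of height $H$.*

*Proof* (a) Let $\kappa=\alpha(n)$. Cut the requests at their peaks, and trim the arms at $\theta=\beta/(6+2C_0)$. Since $\alpha_{\kappa+1}(n)\le3$, Lemma 6 gives a $(\kappa-1)$-layout of the tails of height $\theta(3+C_0)=\beta/2$. Choose $K\ge\log(1/\theta)$ so large that the height in Lemma 4 is at most $1+\beta/2$. Put $\delta=K^{-19}$, and apply that lemma to the heads. Each request is relocated at most $3+2(\kappa-1)$ times.

(b) For $k=2\alpha(n)-9$, put $i=\lfloor k/2\rfloor+2=\alpha(n)-3$. Then
$$n>A_{i+2}(3)=A_{i+1}(4)=A_i(A_{i+1}(3)).$$
So $\alpha_i(n)>A_{i+1}(3)$, which tends to infinity with $n$. Hence so does the parameter $r$ in the proof of Theorem 3. The instance used there has load at least 1 and demands at most $2^{-r}$. Scale it to load 1. ∎

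The algorithmic framework of [2] now carries over.

**Corollary 1** *For fixed $\varepsilon>0$ and $\Delta$, there is a randomized polynomial time $(2+\varepsilon)$-approximation algorithm for $\mathrm{SAP}_k$ in trees of maximum degree $\Delta$, provided that $k\ge2\alpha(n)+1$.*

*Proof* Choose a small $\beta>0$ and then a sufficiently small $\delta>0$. We treat the narrow requests, of demand at most $\delta$, separately from the remaining wide ones.

Multiply the narrow demands by $1+\beta$. This lowers the value of the linear relaxation of BAP by at most the same factor. For sufficiently narrow instances, the algorithm of [2, Sect. 3.3] returns a set of load at most 1 whose expected weight is at least $1-3\beta$ times the value of the relaxation. Apply Theorem 4(a) to this set and undo the scaling. We obtain a $k$-layout of height 1 that is $(1+O(\beta))$-approximate in expectation for the narrow requests.

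The wide requests can be handled exactly, by a small extension of [2, Sect. 4.1]. Cut an optimal layout at its relocations, and lower the pieces as far as possible. This creates no new relocation. Every interval now starts at a sum of at most $1/\delta$ demands, so there are polynomially many positions.

Use dynamic programming from the leaves up. The state of an edge lists the at most $1/\delta$ chosen requests on it, their positions, and the number of relocations of each in the subtree below the edge. At a vertex, enumerate the states of all incident edges that agree on which requests are chosen. Add up the relocations of each request, and reject totals above $k$. The weight of a request is counted at its peak. This takes polynomial time for fixed $\Delta$ and $\delta$.

The optimum is at most the sum of the narrow and wide optima. So the heavier of the two solutions is $(2+O(\beta))$-approximate in expectation. ∎

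## Appendix: Size of the Hard Instances

**Lemma 11** *For $\kappa\ge0$ and $r\ge8$ we have $\|\Omega(\kappa,r)\|\le A_{\kappa+2}(r+\lceil\log r\rceil+3)$. The instance $J$ of Sect. 4.3 has at most $A_{\kappa+2}(r+\lceil\log r\rceil+5)$ requests.*

*Proof* By definition, $x_1\le2^{6r}$ and $x_{i+1}=x_12^{\|\omega_i\|}$. We use the same formula to define $x_{r+1}$. Since $x_1\le x_i<\|\omega_i\|$, we have $x_{i+1}\le4^{\|\omega_i\|}$. Also $rR_r\le x_r$ and $r\|\omega_i\|\le x_{i+1}$, so $\|\Omega(\kappa,r)\|\le x_{r+1}$.

We use induction on $\kappa$. Write $A=A_{\kappa+1}$. We define numbers $y_i\ge x_i$ that satisfy $y_{i+1}\le A(y_i)$.

If $\kappa=0$, put $y_i=4x_i$. Then $y_{i+1}\le4^{x_i+2}\le2^{y_i}=A(y_i)$.

If $\kappa\ge1$, put $y_i=2^{5x_i}$ and $b=A(2^{4x_i})$. The induction hypothesis gives $\|\omega_i\|\le A(2^{3x_i}+3x_i+3)\le b$. By (1),
$$y_{i+1}\le2^{5\cdot4^b}\le2^{2^{2^b}}\le A(2^{4x_i}+3)\le A(y_i).$$

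In both cases,
$$y_1\le2^{5\cdot2^{6r}}\le2^{2^{2^r}}\le A_{\kappa+2}(\lceil\log r\rceil+3).$$
Applying $A$ to this bound $r$ times proves the first claim.

For the second claim, let $y=\|\Omega(\kappa,r)\|\ge2^{4r}$. The instance $J$ has at most $2y$ cohorts, all ending by depth $(r+1)y$. So it has at most $2y\cdot2^{(r+1)y}\le2^{2^y}$ requests, and (1) completes the proof. ∎
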